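# The Rate of Convergence of Randomly Started Block Quasi-Newton Algorithms on Quadratic Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The block-BFGS and block conjugate gradient algorithms minimize $p$ strictly convex quadratics with a common $n\times n$ Hessian in at most $\lceil n/p\rceil$ steps if their search directions stay independent. We give upper and lower bounds on the error at every earlier step, for Gaussian initial guesses and exact arithmetic. For every Hessian with distinct eigenvalues, the error after $k$ block steps is, with high probability, the $p$th root of the worst-case error of ordinary conjugate gradients after about $(1\pm\eta)pk$ steps. This holds up to a factor $\exp(O(\eta^{-1}\log n\log(1/\gamma)))$, where $\gamma$ is the smallest spacing among zero and the eigenvalues, relative to the largest eigenvalue. To the same precision, the block algorithm behaves like ordinary conjugate gradients on every $p$th eigenvalue. A second theorem, with no dependence on spacing or condition number, covers clustered and multiple eigenvalues.

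## 1. INTRODUCTION

A block algorithm carries $p$ approximate solutions at once. They may belong to $p$ problems with the same Hessian, or they may be $p$ guesses at the solution of one problem. O'Leary and Yeremin [9] developed the block quasi-Newton family for both uses. They showed that on quadratics the block-BFGS algorithm reproduces the block conjugate gradient iterates, and that it terminates within $\lceil n/p\rceil$ steps when the search directions remain independent. The extra guesses are meant to change the rate of convergence, however, and large problems are rarely run to termination. How many steps do $p$ guesses save at a given accuracy?

For $p=1$ the convergence is governed by the eigenvalues $\lambda_i$ of the Hessian through

$$\rho_N=\min_{\deg F\le N,\ F(0)=1}\ \max_i|F(\lambda_i)| .$$

This is the worst-case reduction of the error by $N$ conjugate gradient steps [6], and its asymptotics were described by Beckermann and Kuijlaars [1].

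We show that the same numbers govern the block algorithm. For Gaussian initial guesses and distinct eigenvalues,

$$\text{error after $k$ block steps}\ \approx\ \rho_{pk}^{1/p}.$$

The relation holds in both directions, for every column and every normalized combination of columns. The symbol $\approx$ allows a small relative change in the index $pk$ and a factor that is quasipolynomial in the reciprocal of the eigenvalue spacing; Theorem 1 is the precise statement. In this sense, reaching accuracy $\varepsilon$ with $p$ columns takes as many matrix-vector products as reaching accuracy $\varepsilon^p$ with one. Finite termination is the case $\rho_n=0$.

The classical bound of O'Leary [8] replaces the condition number $\lambda_n/\lambda_1$ by $\lambda_n/\lambda_p$. Schaerer, Szyld, and Torres [11] give a posteriori superlinear bounds. Chen, Huber, Lin, and Zaid [3] compare the randomly started algorithm with a preconditioned single-vector iteration. These are upper bounds, and we know of no published two-sided description for general spectra. Random initial guesses have recently been proposed as a parallel solver by Xu and Regev [13]. The sources of our techniques are discussed in the last section.

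Section 2 reduces the problem to two estimates for random matrices and proves them. Section 3 establishes the $p$th root law, and Section 4 treats arbitrary spectra. Examples and remarks follow.

## 2. THE BLOCK ALGORITHM WITH RANDOM INITIAL GUESSES

We minimize $f_j(x)=\frac12x^TGx-b_j^Tx$, $j=1,\dots,p$, where the vectors $b_j$ may coincide. The symmetric matrix $G$ has orthonormal eigenvectors $u_i$ and is scaled so that its eigenvalues satisfy

$$0<\lambda_1\le\dots\le\lambda_n=1 .$$

The minimizers and the iterates are the columns of the $n\times p$ matrices $x^*$ and $x^{(k)}$. We put $e^{(k)}=x^{(k)}-x^*$ and $\|v\|_G=(v^TGv)^{1/2}$.

Column $j$ of $x^{(k)}$ minimizes $f_j$ over column $j$ of $x^{(0)}$ plus the range of

$$[\,Ge^{(0)},\ G^2e^{(0)},\ \dots,\ G^ke^{(0)}\,].$$

These are the block conjugate gradient iterates. They are also the block-BFGS iterates with initial matrix $I$ and exact subspace minimization, as long as the blocks have full rank [9, Section 2.4]. We take the minimization property as the definition, which amounts to discarding dependent directions.

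**ASSUMPTION 1.** *We have $2\le p\le n$, the entries of $x^{(0)}$ are independent standard normal variables, and each column of $x^*$ has norm at most $\sqrt n$.*

The last condition only asks that the guesses be drawn on a scale at least that of the solutions. Assumption 1 is in force throughout, as are the restrictions $1/n\le\eta\le1/2$ and $0<\delta<1$. The letter $C$ denotes a sufficiently large absolute constant, not always the same.

### 2.1. Vector Polynomials

Put $r_i=e^{(0)T}u_i\in\mathbb R^p$, and let $r$ be the matrix with rows $r_i^T$. Its entries are independent normal variables of variance one, and $\mathbb E\|r\|_F^2\le2n^2$. Hence, with probability at least $1-\delta/2$,

$$\|r\|_F\le R:=2n/\delta. \tag{1}$$

For $\xi\in\mathbb R^p$, the vector $e^{(k)}\xi$ has the least $G$-norm among all vectors $\sum_{j=0}^kG^je^{(0)}a_j$ with $a_0=\xi$. Writing $\pi(z)=\sum_ja_jz^j$, we obtain

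$$\|e^{(k)}\xi\|_G^2=\min_{\deg\pi\le k,\ \pi(0)=\xi}\ \sum_{i=1}^n\lambda_i\big(r_i^T\pi(\lambda_i)\big)^2 . \tag{2}$$

Thus each eigenvector tests the vector polynomial $\pi$ in one random direction.

Let $\mu_i$ be the multiplicity of $\lambda_i$, and for real $q\ge1$ put

$$n_q=\sum_{i=1}^n\frac1{\max(q,\mu_i)}.$$

For distinct eigenvalues, $n_q=n/q$.

**LEMMA 1.** *If $k\ge n_p$, then $e^{(k)}=0$ almost surely.*

*Proof.* From each eigenvalue of multiplicity $\mu$ keep $\min(p,\mu)$ indices, $pn_p$ in all. Consider the equations $r_i^T\pi(\lambda_i)=0$ for these indices, in the unknowns $a_1,\dots,a_k$. If the $r_i$ run cyclically through the coordinate vectors, the equations split into $p$ Vandermonde systems with at most $k$ distinct positive nodes each. They are therefore independent for this choice of $r$, and hence for almost every $r$. When $\mu>p$, the $p$ retained equations almost surely force $\pi(\lambda_i)=0$. So the minimum in (2) is zero. ∎

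### 2.2. Densities of a Subspace

Let $\mathcal W\subset\mathbb R^n$ be a subspace of dimension $h\ge1$. Let $V$ be an $n\times h$ matrix whose columns are an orthonormal basis of $\mathcal W$, and denote its rows by $v_i^T$. The numbers $\|v_i\|^2$ are the *leverage scores* of $\mathcal W$.

We say that $\mathcal W$ has *density $\alpha\in[0,1]^n$ with tolerance $K\ge1$* if

$$\sum_{j=1}^h\varphi(K\theta_j)\ \ge\ \sum_{i=1}^n\alpha_i\varphi(t_i) \tag{3}$$

for every positive vector $t$ and every concave nondecreasing function $\varphi$ on $(0,\infty)$. Here $\theta_1,\dots,\theta_h$ are the eigenvalues of $V^T\operatorname{diag}(t)V$.

**LEMMA 2.**

(a) *The leverage scores form a density with tolerance $1$.*

(b) *Let $S$ be a random set of $h$ indices, and suppose that every realization satisfies $\|y\|^2\le K\sum_{i\in S}y_i^2$ for all $y\in\mathcal W$. Then $\alpha_i=\Pr(i\in S)$ is a density with tolerance $K$.*

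*Proof.* (a) If $z_j$ are orthonormal eigenvectors, then $\theta_j=\sum_it_i(v_i^Tz_j)^2$ is a convex combination of the $t_i$. Apply Jensen's inequality and sum over $j$.

(b) Let $V_S$ consist of the rows indexed by $S$. It is square, its singular values are at least $K^{-1/2}$, and

$$V^T\operatorname{diag}(t)V\succeq V_S^T\operatorname{diag}(t_S)V_S .$$

By the minimax principle, the ordered numbers $K\theta_j$ dominate the ordered numbers $t_i$, $i\in S$. Apply $\varphi$, sum, and take expectations. ∎

Our random sets come from *systematic sampling* [7]. Given $\beta_i\in[0,1]$ with integer sum $h$, lay out consecutive half-open intervals of lengths $\beta_1,\dots,\beta_n$. Select $i$ when its interval meets $u+\mathbb Z$, where $u$ is uniform on $[0,1)$. Then $|S|=h$ and $\Pr(i\in S)=\beta_i$, and for every interval $I$ of indices,

$$\Big|\,|S\cap I|-\sum_{i\in I}\beta_i\Big|\le1. \tag{4}$$

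### 2.3. The Choice of a Scale

A direct union bound over vector polynomials would lose a factor exponential in their degree. We avoid this by examining each vector at a scale where the number of its significant entries grows slowly.

The *profile* of a nonnegative vector $a\in\mathbb R^n$ is the vector $m$ in which $m_i$ is the least nonnegative integer with $a_i\le2^{m_i}$. Put $|m|=\sum_im_i$, and let $\nu(m)$ be the number of nonzero entries of $m$. Given $P\ge n/\delta$, put

$$A=\lceil32\eta^{-1}\log_2P\rceil,\qquad J=1+2A(1+\log_2n).$$

Call $m$ *admissible* if $m\ne0$, $|m|\ge A\nu(m)$, and $\max_im_i\le J$.

**LEMMA 3.** *Every nonzero $a\ge0$ has a multiple $2^ja$, $j\in\mathbb Z$, with an admissible profile. Moreover,*

$$\sum_{m\ \mathrm{admissible}}P^{\nu(m)}2^{-\eta|m|/2}\le\delta/2 .$$

*Proof.* Scale by a power of two so that $\frac12<\max_ia_i\le1$. For $l\ge1$ let $\nu_l$ count the entries exceeding $2^{-l}$. The profile of $2^la$ has largest entry $l$, has $\nu_l$ nonzero entries, and has sum $\nu_1+\dots+\nu_l$.

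The numbers $\nu_l$ are nondecreasing and lie between $1$ and $n$. So $\nu_{l+2A}\le2\nu_l$ for some $l=1+2As$ with integer $0\le s\le\log_2n$. The profile of $2^{l+2A}a$ has sum at least $2A\nu_l\ge A\nu_{l+2A}$, and is admissible.

For admissible $m$ we have $2^{-\eta|m|/2}\le P^{-8\nu(m)}2^{-\eta|m|/4}$. Also $\sum_{j\ge1}2^{-\eta j/4}\le6/\eta\le6n$. The sum in the lemma is therefore at most $(1+6nP^{-7})^n-1\le\delta/2$. ∎

### 2.4. The Two Sides of the Density $1/p$

For an $n\times p$ matrix $Y$ with rows $y_i^T$, define

$$\mathcal AY=(r_i^Ty_i)_{i=1}^n .$$

Under (1), $\|\mathcal AY\|\le R\|Y\|_F$. Let $\mathcal W^p$ be the set of $n\times p$ matrices with columns in $\mathcal W$, and put

$$B(K)=C\eta^{-1}\log n\,\log(nK/\delta).$$

In the next two lemmas $\mathcal W$ is a fixed subspace having density $\alpha$ with tolerance $K$. Below the density $1/p$, the random tests control all of $Y$. Above it, they can all be made to vanish at little cost.

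**LEMMA 4.** *Suppose that $\alpha_i\le1/((1+\eta)p)$ for all $i$, and fix an $n\times p$ matrix $Y^0$. With probability at least $1-\delta$,*

$$\|\mathcal AY\|\ge e^{-B(K)}\|Y\|_F\qquad\text{for all }Y\in Y^0+\mathcal W^p .$$

*Proof.* We may assume that $Y^0$ is orthogonal to $\mathcal W^p$ and has Frobenius norm $0$ or $1$. Consider the matrices $Y=sY^0+W$, where $W\in\mathcal W^p$ and $s$ is an integer power of two ($s=1$ if $Y^0=0$). For $m\ne0$, let $\mathcal Y_m$ consist of those whose row norms have profile $m$.

We first divide $\mathcal Y_m$ into cells of small diameter. Since $s\le\sqrt n\,2^{|m|}$, we can split it into at most $|m|+n$ parts: one for $s\le1$ and one for each larger $s$. Fix $Y'$ in a part. Every $Y$ in that part satisfies

$$Y-Y'=VZ+(s-s')Y^0,\qquad|s-s'|\le1,$$

and row $i$ of $VZ$ has norm at most $3\cdot2^{m_i}$. Let $Q=V^T\operatorname{diag}(4^{-m_i})V$, with eigenvalues $\theta_j$. Every column $z$ of $Z$ has $z^TQz\le9n$. Its $j$th coordinate in an orthonormal eigenbasis of $Q$ is therefore at most $3(n/\theta_j)^{1/2}$ in magnitude.

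Round all these coordinates toward zero to multiples of $\Delta=9\sqrt{nK}$. Put two matrices of the part in the same cell if the results agree. Each cell has Frobenius diameter at most $D=2n\Delta+1$. Since $1+2\lfloor x\rfloor\le\max(1,3x)$ for $x\ge0$, the number of cells in a part is at most

$$\prod_j\max\big(1,(K\theta_j)^{-1/2}\big)^p\ \le\ 2^{p\sum_i\alpha_im_i}\ \le\ 2^{|m|/(1+\eta)} .$$

The first inequality is (3) with $\varphi(t)=\min(0,\log t)$.

Now fix a representative $\hat Y$ of each nonempty cell. If (1) holds and some $Y$ in the cell has $\|\mathcal AY\|\le1$, then $|r_i^T\hat y_i|\le1+RD$ for all $i$. These variables are independent and normal, with standard deviation exceeding $2^{m_i-1}$ when $m_i>0$. The probability of this event is thus at most $(2+2RD)^{\nu(m)}2^{-|m|}$.

We have $|m|+n\le10n\,2^{\eta|m|/6}$ and $\eta/(1+\eta)\ge2\eta/3$. So the probability that (1) holds and $\|\mathcal AY\|\le1$ for some $Y\in\mathcal Y_m$ is at most

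$$P^{\nu(m)}2^{-\eta|m|/2},\qquad P=10n(2+2RD).$$

By Lemma 3, with probability at least $1-\delta$, every $Y$ with an admissible profile satisfies

$$\|\mathcal AY\|>1\ge n^{-1/2}2^{-J}\|Y\|_F .$$

Every nonzero $Y\in Y^0+\mathcal W^p$ acquires such a profile on multiplication by a power of two. Finally, $\log(n^{1/2}2^J)\le B(K)$. ∎

**LEMMA 5.** *Suppose that $\alpha_i\ge(1+\eta)/p$ for all $i$ in a fixed set $T$. With probability at least $1-\delta$, for every $Y^0$ there is a $Y\in Y^0+\mathcal W^p$ such that*

$$(\mathcal AY)_i=0\quad(i\in T),\qquad\|\mathcal AY\|\le e^{B(K)}\|Y^0\|_F .$$

*Proof.* For $c\in\mathbb R^n$ supported on $T$, put $M(c)=V^T\operatorname{diag}(c)\,r$. This is the adjoint of the map $Z\mapsto(\mathcal A(VZ))_T$, and we bound it from below.

Consider the vectors $c$ for which $(|c_i|)$ has a given profile $m\ne0$. Rounding the entries toward zero to multiples of $3$ divides them into at most $2^{|m|}$ cells, each of diameter at most $6$ in the maximum norm. Fix a representative $\hat c$ of each cell. If (1) holds and $\|M(c)\|_F\le1$ somewhere in the cell, then $\|M(\hat c)\|_F\le D:=1+6R$.

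The $p$ columns of $M(\hat c)$ are independent normal vectors with covariance $\Sigma=V^T\operatorname{diag}(\hat c_i^2)V$. Whatever its mean, such a vector $X$ satisfies

$$\mathbb E\exp\big(-\|X\|^2/2D^2\big)\le\det(I+\Sigma/D^2)^{-1/2}.$$

Apply Markov's inequality, and then (3) with $\varphi(t)=\log(1+t)$ and $t_i=\hat c_i^2/(KD^2)$; zero entries are allowed by continuity. This gives

$$\Pr\big(\|M(\hat c)\|_F\le D\big)\le2\prod_{i\in T}(1+t_i)^{-(1+\eta)/2}\le2\prod_{m_i>0}\big(2D\sqrt K\,2^{-m_i}\big)^{1+\eta}.$$

The sum over the cells is at most $P^{\nu(m)}2^{-\eta|m|}$, where $P=8KD^2$. By Lemma 3, with probability at least $1-\delta$, both (1) and

$$\|M(c)\|_F\ge n^{-1/2}2^{-J}\|c\|$$

hold for all $c$ supported on $T$.

On this event the equation $(\mathcal A(VZ))_T=-(\mathcal AY^0)_T$ has a solution with $\|Z\|_F\le n^{1/2}2^JR\|Y^0\|_F$. Take $Y=Y^0+VZ$ and use (1) once more. ∎

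## 3. THE RATE OF CONVERGENCE FOR DISTINCT EIGENVALUES

In this section the eigenvalues are distinct. We put $\lambda_0=0$ and

$$\gamma=\min_{1\le i\le n}(\lambda_i-\lambda_{i-1}),\qquad B=C\eta^{-1}\log n\,\log\frac1{\gamma\delta}.$$

Note that $n\le1/\gamma$. Our aim is to weight the eigenvalues so that the polynomials have a density near $1/p$ wherever a weight has been reduced.

### 3.1. Products of Distances

For a nonempty set $U\subset\{1,\dots,n\}$ and $0\le i\le n$, define

$$\omega_i(U)=\prod_{j\in U,\ j\ne i}|\lambda_i-\lambda_j|,\qquad\tau(U)=\min_{j\in U}\frac{\omega_j(U)}{\omega_0(U)} .$$

The Lagrange polynomials for the nodes indexed by $U$ satisfy

$$|\ell_j(\lambda_i)|=\frac{\omega_i(U)}{|\lambda_i-\lambda_j|\,\omega_j(U)},\qquad j\in U,\ i\notin U. \tag{5}$$

For $X\subset\{1,\dots,n\}$, let $\rho_N(X)$ be defined like $\rho_N$, with the maximum taken over $i\in X$. A *Fekete subset* of $X$ is one that maximizes the product of the mutual distances of its nodes among subsets of its size.

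**LEMMA 6.**

(a) *If $U\subset X$ and $|U|=N+1$, then $\rho_N(X)\ge\gamma^2\tau(U)$. If $U$ is a Fekete subset, then also $\rho_N(X)\le\tau(U)$, and $\omega_i(U)\le\omega_j(U)$ for $i\in X\setminus U$, $j\in U$.*

(b) *If $\min U\le i\le\max U$, then $\omega_i(U)\ge\gamma^2\min_{j\in U}\omega_j(U)$.*

(c) *Let $q\ge1$, and suppose that $\big||S\cap I|-|U\cap I|/q\big|\le2$ for every interval $I$ of indices. Then*

$$\gamma^4\le\omega_i(S)/\omega_i(U)^{1/q}\le\gamma^{-4},\qquad0\le i\le n .$$

*Proof.* (a) Interpolating the extremal polynomial on $U$ and using (5) gives

$$1\le\rho_N(X)\sum_j|\ell_j(0)|\le\frac{n\rho_N(X)}{\gamma\,\tau(U)} .$$

For a Fekete subset, exchanging $j$ for $i$ shows that $|\ell_j(\lambda_i)|\le1$ on $X$. By (5), this implies $\omega_i(U)\le\omega_j(U)$. The polynomials $\ell_j/\ell_j(0)$ then give $\rho_N(X)\le\tau(U)$.

(b) Only $i\notin U$ needs proof. Let $j<i<j'$ be its neighbors in $U$. The product of the distances to the other nodes is log-concave on $[\lambda_j,\lambda_{j'}]$. Its value at $\lambda_i$ is therefore at least $\min(\omega_j(U),\omega_{j'}(U))$. Each of the two remaining factors is at least $\gamma$.

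(c) We have

$$-\log\omega_i(S)=\int_\gamma^1\big|\{j\in S:\ 0<|\lambda_i-\lambda_j|\le s\}\big|\,\frac{ds}s,$$

and similarly for $U$. The condition on $j$ describes at most two intervals of indices. ∎

### 3.2. The $p$th Root Law

**THEOREM 1.** *Let Assumption 1 hold and let the eigenvalues be distinct. With probability at least $1-\delta$, for all $k\ge0$ and all unit vectors $\xi\in\mathbb R^p$,*

$$e^{-B}\,\rho_{\lceil(1+\eta)p(k+1)\rceil}^{1/p}\ \le\ \|e^{(k)}\xi\|_G\ \le\ e^{B}\,\rho_{\lfloor(1-\eta)pk\rfloor}^{1/p}.$$

*Proof.* For $k\ge n$ all three quantities vanish. It suffices to prove each inequality for one $k<n$, since dividing $\delta$ by $2n$ only changes $C$. Put

$$(h,N)=\begin{cases}\big(k+1,\ \lceil(1+\eta)p(k+1)\rceil\big)&\text{for the lower bound,}\\[2pt] \big(k,\ \lfloor(1-\eta)pk\rfloor\big)&\text{for the upper bound.}\end{cases}$$

If $N\ge n$, the lower bound is trivial and the upper bound follows from Lemma 1. For $k=0$ the upper bound follows from (1). In the remaining cases $1\le h\le N<n$, and we put $q=N/h$.

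*The weights.* Let $U$ be a Fekete subset of $\{1,\dots,n\}$ of size $N+1$. Put

$$\psi_i=\omega_i(U)^{1/q},\qquad\psi=\min_{j\in U}\psi_j .$$

Let $T$ be $U$ with one minimizing index removed, and define

$$d_0=\psi/\psi_0,\qquad d_i=\min(1,\psi/\psi_i)\quad(i\ge1).$$

By Lemma 6(a), $d_i=\psi/\psi_i$ on $T$, $d_i=1$ for all other $i\ge1$, and

$$\rho_N^{1/q}\le d_0\le\gamma^{-2}\rho_N^{1/q}. \tag{6}$$

Draw $S\subset T$ by systematic sampling with $\beta_i=1/q$ on $T$ and $\beta_i=0$ elsewhere. Then $|S|=h$, and by (4) the sets $S$ and $U$ satisfy the hypothesis of Lemma 6(c). Interpolation on $S$, with (5), shows that every polynomial $g$ of degree less than $h$ satisfies

$$d_i|g(\lambda_i)|\le\gamma^{-9}\sum_{j\in S}d_j|g(\lambda_j)|,\qquad0\le i\le n. \tag{7}$$

By Lemma 2(b), both of the subspaces

$$\mathcal W_1=\{(d_ig(\lambda_i))_{i=1}^n:\deg g<h\},\qquad\mathcal W_2=\{(d_i\lambda_ig(\lambda_i))_{i=1}^n:\deg g<h\}$$

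have density $\beta$ with tolerance $K=\gamma^{-22}$.

*The lower bound.* Here $q\ge(1+\eta)p$, so Lemma 4 applies to $\mathcal W_1$ with $Y^0=0$. Let $\pi$ attain the minimum in (2), and let $Y\in\mathcal W_1^p$ have rows $d_i\pi(\lambda_i)^T$. Inequality (7) with $i=0$ and $g=\xi^T\pi$ gives $d_0\le\gamma^{-10}\|Y\|_F$. Since $d_i\le1$ and $\lambda_i\ge\gamma$ for $i\ge1$,

$$\|e^{(k)}\xi\|_G\ge\gamma\|\mathcal AY\|\ge\gamma^{11}e^{-B(K)}d_0 .$$

By (6), $d_0\ge\rho_N^{1/q}\ge\rho_N^{1/p}$, because $\rho_N\le1$ and $q>p$.

*The upper bound.* Here $1/q\ge(1+\eta)/p$, so Lemma 5 applies to $\mathcal W_2$ and $T$. Fix one realization of $S$ and put $F(z)=\prod_{j\in S}(1-z/\lambda_j)$. Lemma 6(c) gives

$$d_i|F(\lambda_i)|\le\gamma^{-8}d_0,\qquad1\le i\le n .$$

Let $Y^0$ have rows $d_iF(\lambda_i)\xi^T$. The matrix $Y$ supplied by Lemma 5 has rows $d_i\pi(\lambda_i)^T$, where $\deg\pi\le k$ and $\pi(0)=\xi$. For this $\pi$ the terms of (2) with $i\in T$ vanish, and the other terms have $d_i=1$. Therefore

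$$\|e^{(k)}\xi\|_G\le\|\mathcal AY\|\le\gamma^{-9}e^{B(K)}d_0\le\gamma^{-11}e^{B(K)}\rho_N^{1/p},$$

by (6) and $q<p$. In both bounds, $\gamma^{-11}e^{B(K)}\le e^B$ after enlarging the constant in $B$. ∎

Taking $\xi$ to be a coordinate vector gives the error in each of the $p$ problems. If all columns solve the same problem, one may also combine them with weights summing to one. Such a weight vector has norm at least $p^{-1/2}$, so the best combination obeys the same law.

Let $N(\varepsilon)$ be the least $N$ with $\rho_N\le\varepsilon$. Solving the inequalities of Theorem 1 for $k$ gives the iteration count.

**COROLLARY 1.** *On the event of Theorem 1, the first step $k(\varepsilon)$ at which a given column has $G$-norm error at most $\varepsilon$ satisfies*

$$\frac{N\big((\varepsilon e^{B})^p\big)}{(1+\eta)p}-2\ \le\ k(\varepsilon)\ \le\ \frac{N\big((\varepsilon e^{-B})^p\big)}{(1-\eta)p}+1 .$$

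### 3.3. Relation to a Thinned Spectrum

Let $X$ be the set of multiples of $p$ in $\{1,\dots,n\}$, and put $\rho_k'=\rho_k(X)$. This is the worst-case error reduction of ordinary conjugate gradients for the spectrum $\lambda_p,\lambda_{2p},\dots$.

**THEOREM 2.** *For distinct eigenvalues and every $k\ge0$,*

$$\gamma^{12}\rho_{p(k+1)}^{1/p}\le\rho_k'\le\gamma^{-12}\rho_{pk}^{1/p}. \tag{8}$$

*Consequently, under Assumption 1, with probability at least $1-\delta$, for all $k\ge2$ and all unit vectors $\xi$,*

$$e^{-B}\rho'_{\lceil(1+\eta)(k+1)\rceil}\le\|e^{(k)}\xi\|_G\le e^B\rho'_{\lfloor(1-\eta)k\rfloor-1}.$$

*Proof.* For the left inequality in (8) we may assume $p(k+1)<n$. Take a Fekete subset $U$ of $\{1,\dots,n\}$ of size $p(k+1)$, and divide it into $k+1$ consecutive groups of $p$ members. The range of each group contains a multiple of $p$; choose one from each range to form $S\subset X$. An interval cuts at most two of these ranges, so Lemma 6(c) applies with $q=p$. Together with Lemma 6(b), it gives $\tau(S)\ge\gamma^{10}\tau(U)^{1/p}$. By Lemma 6(a), $\rho_k'\ge\gamma^2\tau(S)$ and $\tau(U)\ge\rho_{p(k+1)}$.

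For the right inequality we may assume $|X|>k$. Take a Fekete subset $S=\{s_0<\dots<s_k\}$ of $X$, and put

$$U=\{s_k\}\cup\bigcup_{j<k}\{s_j,\dots,s_j+p-1\}.$$

Then $|U|=pk+1$, $U\subset[s_0,s_k]$, and Lemma 6(c) again applies. Hence $\tau(U)^{1/p}\ge\gamma^{10}\tau(S)$, and Lemma 6(a) completes the proof of (8).

The last statement follows from Theorem 1, because $\rho_N$ is nonincreasing in $N$. ∎

The bound of [8] discards the $p-1$ smallest eigenvalues. Theorem 2 says that, within the stated factors, random guesses discard $p-1$ out of every $p$ eigenvalues throughout the spectrum.

## 4. CLUSTERED AND MULTIPLE EIGENVALUES

Some hypothesis on the spacing is needed in Theorem 1. If every eigenvalue has multiplicity $p$, then $\rho_{n/p}=0$, yet (2) shows that the block algorithm almost surely needs all $n/p$ steps. To cover every spectrum, we compare with ordinary conjugate gradients from a specially chosen start.

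Fix $k\ge1$. Let $w=\sum_iw_iu_i$ with $0<w_i\le1$, and let $\sigma_k(w)$ be the $G$-norm error after $k$ ordinary conjugate gradient steps from the initial error $w$. Put $d_i=\lambda_i^{1/2}w_i$, and let $\alpha_i$ be the leverage scores of

$$\mathcal W=\{(d_ig(\lambda_i))_{i=1}^n:\ \deg g\le k,\ g(0)=0\}.$$

Thus $\alpha_i$ is the squared cosine of the $G$-angle between $u_i$ and the span of the first $k$ search directions.

We call $w$ *$q$-damped* if $\alpha_i\le1/q$ for all $i$, with equality whenever $w_i<1$. In words, the components of the initial error have been reduced just enough that no eigenvector has more than the fraction $1/q$ of its energy in the search space.

**LEMMA 7.** *If $q\ge1$ and $k<n_q$, a $q$-damped vector exists.*

*Proof.* Put $a_i=\lambda_i^{1/2}(\lambda_i,\dots,\lambda_i^k)^T$, and consider

$$\Psi(z)=\log\det\Big(\sum_ie^{z_i}a_ia_i^T\Big)-\frac1q\sum_iz_i,\qquad z\le0 .$$

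Sample systematically with $\beta_i=k/(n_q\max(q,\mu_i))<1/q$. The intervals belonging to one eigenvalue have total length less than one. So each sample contains $k$ distinct eigenvalues, and the corresponding vectors $a_i$ form a basis. Keeping one term of the Cauchy–Binet expansion and averaging its logarithm over the sample gives

$$\Psi(z)\ge\sum_i(1/q-\beta_i)|z_i|-\text{const}.$$

Hence $\Psi$ attains its minimum. With $w_i=e^{z_i/2}$ we have $\partial\Psi/\partial z_i=\alpha_i-1/q$, and the optimality conditions say that $w$ is $q$-damped. ∎

The function $\Psi$ is convex, so $w$ is obtained from the eigenvalues by a convex minimization.

**THEOREM 3.** *Let Assumption 1 hold, let the spectrum of $G$ be arbitrary, and let $w$ be a fixed $q$-damped vector for step $k$. Put $B_0=C\eta^{-1}\log n\log(n/\delta)$. With probability at least $1-\delta$, every column $e_j^{(k)}$ of the error satisfies*

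$$\|e_j^{(k)}\|_G\ge e^{-B_0}\sigma_k(w)\qquad\text{if }q\ge(1+\eta)p,$$

$$\|e_j^{(k)}\|_G\le e^{B_0}\sigma_k(w)\qquad\text{if }q\le(1-\eta)p .$$

*Proof.* By Lemma 2(a), $\mathcal W$ has density $\alpha$ with tolerance $1$. Let $F$ be the conjugate gradient polynomial for $w$ at step $k$. The vector $(d_iF(\lambda_i))$ has norm $\sigma_k(w)$ and is orthogonal to $\mathcal W$.

Let $\xi$ be a coordinate vector, and let $Y^0$ have rows $d_iF(\lambda_i)\xi^T$. The matrices $Y\in Y^0+\mathcal W^p$ are exactly those with rows $d_i\pi(\lambda_i)^T$ for a polynomial $\pi$ allowed in (2). Each has $\|Y\|_F\ge\|Y^0\|_F=\sigma_k(w)$, and the sum in (2) equals

$$\sum_iw_i^{-2}(\mathcal AY)_i^2 .$$

This is at least $\|\mathcal AY\|^2$, so Lemma 4 and a union bound over the columns give the first statement. It equals $\|\mathcal AY\|^2$ when $\mathcal AY$ vanishes on $T=\{i:w_i<1\}$. Since $\alpha_i=1/q$ on $T$, Lemma 5 gives the second. ∎

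## 5. SOME EXAMPLES

### 5.1. Superlinear Asymptotics

Consider a sequence of problems with distinct eigenvalues and $n\to\infty$. Suppose that

$$n^{-1}\log\rho_{\lfloor tn\rfloor}\to-\Phi(t),\qquad0<t<1,$$

with $\Phi$ continuous. Under regularity conditions on the spectra, [1] expresses $\Phi$ through a constrained equilibrium problem. Suppose also that $p\log n\log(1/\gamma)=o(n)$; the block size may grow with $n$.

If $pk/n\to t\in(0,1)$, then

$$\frac pn\log\|e^{(k)}\xi\|_G\to-\Phi(t)$$

in probability, uniformly over unit vectors $\xi$. To see this, apply Theorem 1 with $\delta=1/n$ and fixed $\eta$, note that $pB=o(n)$, and then let $\eta\to0$. Thus the exact exponents of the single-vector theory determine those of the block algorithm.

### 5.2. Equally Spaced Eigenvalues

Let $\lambda_i=i/n$, so that $\gamma=1/n$. The orthonormal polynomials for counting measure on these nodes are the discrete Chebyshev polynomials [12, Section 2.8]. At zero, the square of the one of degree $j$ is

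$$\frac{2j+1}n\prod_{i=1}^j\frac{n+i}{n-i}.$$

The Euclidean and maximum norms differ by at most $\sqrt n$, so

$$\log\rho_N=-\frac12\sum_{i=1}^N\log\frac{n+i}{n-i}+O(\log n),\qquad N<n .$$

For $N=o(n)$ this is $-(1+o(1))N^2/(2n)+O(\log n)$. If $\log^2n\ll\log(1/\varepsilon)\ll n/p$, Corollary 1 gives, in probability,

$$k(\varepsilon)=(1+o(1))\sqrt{\frac{2n\log(1/\varepsilon)}p}.$$

In this range, $p$ guesses reduce the number of steps by a factor asymptotic to $\sqrt p$. The estimate based on $\lambda_n/\lambda_p$ is of the larger order $\sqrt{n/p}\,\log(1/\varepsilon)$.

### 5.3. Large Outlying Eigenvalues

Theorem 3 also yields explicit bounds. Let the spectrum be arbitrary, and call the $m<n$ largest eigenvalues outliers. Put $q=(1-\eta)p$ and $b=\lceil m/q\rceil+1$. For each $k\ge b$, with probability at least $1-\delta$, every column satisfies

$$\|e_j^{(k)}\|_G\le e^{B_0}\lambda_{n-m}^{1/2}\,\bar\rho,\qquad\bar\rho=\rho_{k-b}(\{1,\dots,n-m\}). \tag{9}$$

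So the outliers cost at most about $m/p$ steps, however large or clustered they are.

If $k\ge n_q$, then (9) follows from Lemma 1. Otherwise take a $q$-damped $w$, with $d$ and $\mathcal W$ as in Section 4, and let $F$ attain $\bar\rho$. Give the outliers the masses $d_i^2F(\lambda_i)^2$. Any polynomial $g$ whose zeros lie in the convex hull of the outliers satisfies $|g|\le|g(0)|$ at the other eigenvalues. If the masses occupy at most $b$ distinct points, take $g$ with exactly those zeros. The polynomial $Fg/g(0)$ then shows that $\sigma_k(w)^2\le n\lambda_{n-m}\bar\rho^{\,2}$.

In the remaining case, let $g_0,\dots,g_b$ be the orthonormal polynomials for these masses. The vectors $(d_iF(\lambda_i)g_l(\lambda_i))_i$ lie in $\mathcal W+\operatorname{span}(d)$. Their Gram matrix is $I+M$, where $M$ is the contribution of the first $n-m$ indices. Summing the leverage scores of their span over the outliers gives

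$$b+1-\operatorname{tr}M\le\operatorname{tr}(I+M)^{-1}\le m/q+1\le b .$$

Thus $M_{ll}\ge1/(b+1)$ for some $l$, and

$$\sigma_k(w)^2\le\frac{1+M_{ll}}{g_l(0)^2}\le\frac{(b+2)M_{ll}}{g_l(0)^2}\le(b+2)\,n\lambda_{n-m}\bar\rho^{\,2}.$$

In either case Theorem 3 gives (9).

## 6. CONCLUDING REMARKS

We have bounded the whole convergence curve of the randomly started block algorithm from above and below by quantities belonging to the single-vector algorithm. For distinct eigenvalues, and within the factors of Corollary 1, the parallel speedup is $pN(\varepsilon)/N(\varepsilon^p)$. It is near $1$ when $\rho_N$ decays geometrically down to $\varepsilon^p$. It is near $p$ when ordinary conjugate gradients would stagnate and then converge abruptly.

Several of our tools come from elsewhere. The theory of [1] rests on the constraint that the zeros of an extremal polynomial cannot be denser than the eigenvalues; in the block problem that constraint is divided by $p$. Reducing weights to cap leverage scores is a device of Cohen et al. [4]. The threshold $1/p$ is suggested by the matroid partition theorem [5], and treating classes of vectors by separate nets is standard in the study of random matrices [10].

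Random block Krylov matrices have also been analyzed for low-rank approximation and eigenvalue problems in [2] and [14]. The singular value bound of [2] loses a gap-dependent factor at each step. A loss of that kind would obscure the rate sought here, which is why Lemmas 4 and 5 are formulated with a loss that does not grow with $k$.

The results have limitations. The factor $e^B$ is quasipolynomial and its constant has not been optimized, so Corollary 1 is sharp only when $\log(1/\varepsilon)$ is large compared with $B$. We have not shown that this factor can be made polynomial, or that $\eta$ can be removed. The analysis assumes exact arithmetic and quadratic functions, and it does not cover the nonsymmetric block-Broyden algorithms of [9].
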